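# OPTIMAL DETECTION IN COMPOUND-GAUSSIAN NOISE, WITH AND WITHOUT A PHASE TRANSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The detection of finitely many sources with unknown steering vectors is studied for a large array in spatially white compound-Gaussian noise. The sources are Gaussian or strictly sub-Gaussian. The law of the noise power $\tau$ must be smooth, but no moment of $\tau$ or $1/\tau$ is assumed. A necessary and sufficient condition for reliable detection is obtained. It shows that a sharp detectability threshold exists if and only if $1/\tau$ lies in the domain of attraction of the normal law. The limit of the likelihood ratio is identified for convergent subcritical signal-to-noise profiles. It is in general that of a family of infinite spiked matrices, and the optimal error is reached without knowing the law of $\tau$. In K-distributed noise of shape $\kappa<2$, with $N$ sensors and proportionally many snapshots, detection becomes possible gradually, at powers of order $N^{1/2-1/\kappa}$. The limits for localizing one Gaussian source with a uniform linear array are also found.

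***Index Terms*—** Random matrix theory, spiked models, impulsive noise, likelihood ratio, contiguity.

## I. INTRODUCTION

Subspace methods for an array of $N$ sensors observing $n$ snapshots, such as G-MUSIC [1], are governed by a phase transition. In unit white Gaussian noise with $N/n\to c$, a source produces an isolated eigenvalue only if its power exceeds $\sqrt c$ [2]. Below this value, the log-likelihood ratio is asymptotically normal and no test is reliable [3], [4]. Non-Gaussian priors were treated in [5], [6].

For impulsive noise, whose power $\tau$ varies between snapshots, Couillet and Kammoun [7], [8] replaced the sample covariance matrix by Maronna's estimator of scatter. Their robust G-MUSIC is consistent above a fixed detectability threshold; see [9] for a recent development. They point out that their threshold is not optimal, and leave open whether knowing the law of $\tau$ is useful. Optimal weightings and estimation limits have since been found for finitely many noise levels [10], [11], where the threshold reads $p^2\,\mathrm E\tau^{-2}=c$, and for known bounded variance profiles [12].

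All these works place the transition at powers of order one. However, $\mathrm E\tau^{-2}$ is infinite for the K-distribution of shape at most $2$, a standard clutter model which includes the simulation setting of [7]. For a fixed array, the quietest snapshots are known to dominate estimation in sufficiently spiky K-distributed noise [13]. For large arrays, it is then unclear whether a threshold exists at all.

The present article settles this question for white noise with a smooth law of $\tau$, under Assumptions 1 and 2 below. With $p$ the largest source power, detection with vanishing error is possible if and only if
$$\liminf_n\; n\,\mathrm E\min\Big(\frac{p}{\sqrt N\,\tau},\,\eta\Big)^2\ge1\quad\text{for every }\eta>0 .$$
A sharp threshold therefore exists exactly when $1/\tau$ obeys the central limit theorem. Behind this criterion is a limit theorem for the likelihood ratio. The many weakly informative snapshots contribute a Gaussian term, as in [3]. The quietest ones contribute infinite spiked matrices, whose signal is amplified by the others. An optimal statistic does not involve the law of $\tau$, which answers the question of [7] for detection.

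The proof first reduces the likelihood ratio to a product of Poisson kernels. It then combines a truncated second moment, as in [5], with an orthogonal expansion in the spirit of [14], [15]. The limit is a randomized Gaussian shift of the kind studied in [16].

Section II describes the model, and Section III contains the results and their proofs.

## II. MODEL

We observe
$$y_i=\sum_{l=1}^L\sqrt{p\,q_l}\;a_ls_{li}+\sqrt{\tau_i}\,w_i\in\mathbb C^N,\qquad i\in\{1,\dots,n\}.\tag{1}$$
Here $w_i\sim\mathcal{CN}(0,I_N)$, the textures $\tau_i>0$ have law $\nu$, and all variables are independent. The integer $L$ and the relative powers $1=q_1\ge\dots\ge q_L>0$ are fixed. The unknown matrix $A=[a_1,\dots,a_L]$ has orthonormal columns. For Gaussian sources this is no restriction, as one may diagonalize the signal covariance.

Both $p$ and $\nu$ may depend on $n$. Limits are taken along any sequence with $N,n\to\infty$ and $n=o(N^3)$. We write $s_i=[s_{1i},\dots,s_{Li}]^{\mathsf T}$ and $Q=\operatorname{diag}(q_l)$.

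*Assumption 1:* The $s_{li}$ have a fixed common law, with $\mathrm E|s|^2=1$ and $\mathrm Ee^{2\operatorname{Re}\bar zs}\le e^{|z|^2}$ for all $z\in\mathbb C$.

This forces $\mathrm Es=\mathrm Es^2=0$. It covers Gaussian, uniform-phase and QPSK signals.

*Assumption 2:* The variable $\log\tau$ has an absolutely continuous density $g$. Its score $\psi=(g'/g)(\log\tau)$ satisfies, for some $J$ independent of $n$,
$$\mathrm E[\psi^2;\ \tau\le t]\le J\,\mathbb P(\tau\le2t),\qquad t>0.$$

This holds for Gamma, inverse Gamma, Weibull and log-normal textures. It excludes atoms, and hence exactly Gaussian noise.

Let $\mathbb P_0$ be the law of the data without signal, and $\mathbb P_1$ their law under (1) with $A$ Haar distributed. Let $e_n$ be the smallest possible sum of the false alarm probability and the worst miss probability over $A$, among tests that know $\nu$ and the powers. By unitary invariance,
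$$e_n=\mathrm E_0\min(1,d\mathbb P_1/d\mathbb P_0).$$

We define
$$\rho_i\triangleq\frac{p}{\sqrt N\,\tau_i},\qquad\hat\rho_i\triangleq\frac{p\sqrt N}{\|y_i\|^2},\qquad x_i\triangleq\frac{y_i}{\|y_i\|},$$
and write $\rho$ for a generic $\rho_i$. The Poisson kernel
$$P(u,x)=\frac{1-\|u\|^2}{\|x-u\|^{2N}}$$
is a probability density with respect to the uniform law $\sigma$ on the unit sphere of $\mathbb C^N$. We use this formula for $\|u\|\le1/2$ and set $P=1$ otherwise. Our statistic is
$$\Lambda_n\triangleq\mathrm E_{A,s}\prod_{i=1}^nP(u_i,x_i),\qquad u_i=N^{-1/4}\hat\rho_i^{1/2}AQ^{1/2}s_i,\tag{2}$$
where a fresh copy of $(A,s_1,\dots,s_n)$ is integrated out. It depends on the powers and the source law, but not on $\nu$.

## III. MAIN RESULTS

### III-A. Theoretical results

Proposition 1 shows that $\Lambda_n$ can replace the likelihood ratio. Theorem 1 gives its limit. Theorem 2 and Corollary 1 then characterize detectability.

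*Proposition 1 (Asymptotic equivalence):* Under Assumptions 1 and 2, if $\sum_i\rho_i^2$ is bounded in probability, then
$$\mathrm E_0\,\big|d\mathbb P_1/d\mathbb P_0-\Lambda_n\big|\to0 .$$
In particular, for every $A$, the test $\{\Lambda_n>1\}$ has total error $e_n+o(1)$.

*Proof:* Since the $\rho_i$ are i.i.d., the hypothesis implies that $n\mathrm E\min(\rho,1)^2$ is bounded and that $\lim_{M\to\infty}\limsup_nn\mathbb P(\rho>M)=0$. Assumption 2 gives $\mathrm E[\psi^2h(\tau)]\le J\,\mathrm Eh(\tau/2)$ for every non-increasing $h\ge0$. Hence
$$\begin{aligned}&\sup_n\big\{\mathrm E\psi^2+n\mathrm E[(1+\psi^2)\min(\rho,1)^2]\big\}<\infty,\\&\lim_{M\to\infty}\limsup_n\,n\mathrm E[1+\psi^2;\ \rho>M]=0.\end{aligned}\tag{3}$$
Only (3) is used in this proof and in that of Theorem 1.

Consider one snapshot $y$ with a fixed signal part $m$. Write $y=Rx=m+rw$ with unit vectors $x,w$. Put $u=m/R$, $\ell=\log r^2$ and $\epsilon=\|m\|/r$. Polar coordinates around $m$ and around $0$ give the identity of measures
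$$\mu(dy)\triangleq d\ell\,\sigma(dw)=\|x-u\|^{-2N}\,d(\log R^2)\,\sigma(dx).$$
Let $f^2$ be the density of $\log(\tau_1\|w_1\|^2)$. The true law of $y$ is $f(\ell)^2\mu$. We compare it with the law under which $R$ is distributed as for pure noise and $x$ has density $P(u,\cdot)$. On $\{\epsilon\le1/3\}$, this second law equals
$$f(\ell+\Delta)^2(1-\|u\|^2)\,\mu,\qquad\Delta=\log\|w+m/r\|^2 .$$
Both laws give the complement a mass at most $\mathbb P(r<4\|m\|)$.

On $\{\epsilon\le1/3\}$ we have $|\Delta|<1$ and $|\Delta|\le CD(\ell)$, where
$$D(\ell)=\min\big(1,\ |w^*m|e^{-\ell/2}+\|m\|^2e^{-\ell}\big).$$
The function $D$ changes by a bounded factor over unit intervals. By the Cauchy–Schwarz inequality and Fubini's theorem,
$$\int_{\epsilon\le1/3}\big(f(\ell+\Delta)-f(\ell)\big)^2d\ell\le C\int D(\ell)^2f'(\ell)^2d\ell .$$
Moreover $\int|w^*m|^2\sigma(dw)=\|m\|^2/N$, and the score of $f^2$ is $\mathrm E[\psi\mid r]$. The squared Hellinger distance between the two laws is therefore at most
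$$C\,\mathrm E\big[(1+\psi^2)\min(1,\ \epsilon^4+\epsilon^2/N)\big].$$

Now $\epsilon^2\le\rho\|s\|^2/(\sqrt N\chi)$, where $\chi=\|w_1\|^2/N$ has bounded $\mathrm E\chi^{-2}$. Sum over the snapshots and average over $(A,s)$. The squared total variation distance between $\mathbb P_1$ and $\Lambda_n\mathbb P_0$ is then at most
$$Cn\,\mathrm E\big[(1+\psi^2)\min(1,\ \rho^2N^{-1}+\rho N^{-3/2})\big].$$
By (3) and Cauchy–Schwarz, the part $\rho\le M$ contributes $O(M^2/N+M\sqrt n/N^{3/2})=o(1)$. The remaining part is small for large $M$. The last claim follows because $\Lambda_n$ is unitarily invariant. ∎

Order the $\rho_i$ as $\rho_{(1)}\ge\rho_{(2)}\ge\dots$. We say that the *profile converges to* $(b,\alpha)$ if
$$\Big(\sum_i\rho_i^2,\ \rho_{(1)},\ \rho_{(2)},\dots\Big)\to\Big(b+\sum_i\alpha_i^2,\ \alpha_1,\ \alpha_2,\dots\Big)$$
in law, with finite limits. Under the hypothesis of Proposition 1, this always holds along subsequences. The possibly random $\alpha_i$ describe the quietest snapshots, and $b\ge0$ collects all the others.

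For $b<1$, define an experiment $\mathcal E(b,\alpha)$ as follows. One observes real numbers $Z_j$, $j\ge2$, and infinite Hermitian matrices $M_j$, $j\ge1$, *except for the diagonal of $M_1$*. Under the null, the $Z_j$ and the diagonal entries are $\mathcal N(0,1)$, the entries above the diagonals are $\mathcal{CN}(0,1)$, and all are independent. Under the alternative, one draws an unobserved array $(s_{li})$ as in Assumption 1 and adds
$$\frac{b^{j/2}}{\sqrt j}\sum_lq_l^j\ \text{ to }Z_j,\qquad b^{(j-1)/2}\sqrt{\alpha_i\alpha_{i'}}\sum_lq_l^j\,s_{li}\bar s_{li'}\ \text{ to }[M_j]_{ii'}.\tag{4}$$

*Theorem 1 (Limit of the likelihood ratio):* Let Assumptions 1 and 2 hold, and let the profile converge to $(b,\alpha)$ with $b<1$ almost surely.

1. The two laws of $\mathcal E(b,\alpha)$ are mutually absolutely continuous. Call $\Lambda_\infty$ their likelihood ratio.
2. Under the null, $\Lambda_n\to\Lambda_\infty$ in law. Hence $\mathbb P_0$ and $\mathbb P_1$ are mutually contiguous, and
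$$e_n\to\mathrm E\min(1,\Lambda_\infty)>0.$$

*Proof:* Under $\mathbb P_0$, the $x_i$ are uniform and independent of the $\hat\rho_i$, and $\max_i|\hat\rho_i/\rho_i-1|\to0$ in probability. By Skorokhod's representation, we may take the $\hat\rho_i$ deterministic, ordered and convergent. We drop the hats.

Choose $k_n\to\infty$ so slowly that $\sum_{i\le k_n}(\rho_i-\alpha_i)^2\to0$. Then $\sum_{i>k_n}\rho_i^2\to b$ and $\rho_{k_n+1}\to0$.

A *replica* is an independent copy of $(A,s_1,\dots,s_n)$. We use two classical facts [17]. The coefficient of $t^j$ in $P(tu,\cdot)$ is a spherical harmonic of degree $j$. Also, for $\|u\|,\|u'\|\le1/2$,
$$\Psi(u,u')\triangleq\int P(u,x)P(u',x)\,\sigma(dx)=\frac{1-\|u\|^2\|u'\|^2}{(1-2\operatorname{Re}u^*u'+\|u\|^2\|u'\|^2)^N}.\tag{5}$$

*Step 1: a truncated second moment.* Fix $k$, $M$ and $b'\in(b,1)$, and define
$$\mathcal G=\Big\{\max_{i\le k}\|s_i\|\le M,\ \ \sum_{i>k}\rho_i^2s_is_i^*\preceq b'I_L,\ \ \sum_i\rho_i^2\|s_i\|^4\le M\Big\}.$$
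On $\mathcal G$ we have $\|u_i\|^4\le M/N$, so the cutoff in $P$ is inactive. We claim that for some $t>1$, all large $n$ and every index set $S$, two replicas satisfy
$$\mathrm E\Big[1_{\mathcal G}1_{\mathcal G'}\prod_{i\in S}\Psi(tu_i,tu_i')^t\Big]\le C.\tag{6}$$
The bound also holds conditionally on $s_i,s_i'$ for $i\le k$.

Put $z_i=t^2\operatorname{Re}u_i^*u_i'$. By (5),
$$\Psi(tu_i,tu_i')\le(1-z_i)^{-2N}\le e^{2Nz_i+2Nz_i^2},\qquad N\sum_iz_i^2\le t^4M.$$
Furthermore,
$$N\sum_{i\in S}u_i^*u_i'=\sqrt N\sum_{l,l'}a_l^*a_{l'}'\,V_{ll'},\qquad V_{ll'}=\sqrt{q_lq_{l'}}\sum_{i\in S}\rho_i\bar s_{li}s_{l'i}'.$$
Realize $A'$ as the polar factor of an $N\times L$ standard complex Gaussian matrix $W$. Then $\mathrm E[W\mid A']=c_NA'$ with $c_N\sim\sqrt N$. By Jensen's inequality, averaging the product in (6) over $A'$ gives at most $C\exp(t^7\|V\|_F^2)$.

The indices $i\le k$ contribute a bounded matrix to $V$. Hence $\|V\|_F^2\le t\|V_1\|_F^2+C$, where $V_1$ is the sum over the other indices. Given $s\in\mathcal G$, Assumption 1 yields
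$$\mathrm E_{s'}\exp(2\operatorname{Re}\operatorname{tr}Z^*V_1)\le\exp(b'\|Z\|_F^2)\quad\text{for all }Z\in\mathbb C^{L\times L}.$$
Integrating over $Z$ with i.i.d. $\mathcal{CN}(0,t^8)$ entries gives $\mathrm E_{s'}\exp(t^8\|V_1\|_F^2)\le(1-t^8b')^{-L^2}$. This proves (6) when $t^8b'<1$.

*Step 2: several Poisson kernels.* Fix $m$ and let
$$F(u^1,\dots,u^m)=\int\prod_{h=1}^mP(u^h,x)\,\sigma(dx).$$
By orthogonal invariance, $\log F$ is a power series in the variables $\gamma_{hh'}=\operatorname{Re}u^{h*}u^{h'}$. We claim that each of its coefficients is $O(N)$.

We may take $u^h\in\mathbb R^m$. The projection $v$ of $x$ on $\mathbb R^m$ has density proportional to $(1-v\cdot v)^{N-1-m/2}$. So $F$ is a normalized Laplace integral, with an amplitude independent of $N$ and with phase $N$ times
$$\log(1-v\cdot v)-\sum_h\log(1-2u^h\cdot v+u^h\cdot u^h).$$
At $u=0$, this phase has a unique, nondegenerate maximum at $v=0$. For $u$ in a small fixed complex neighborhood of $0$, shift the contour through the nearby critical point. Laplace's method gives, uniformly,
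$$F=e^{N\phi_0(u)}\big(\phi_1(u)+O(1/N)\big),$$
with $\phi_0,\phi_1$ analytic and $\phi_1(0)=1$. Thus $\log F$ is analytic and $O(N)$ on a fixed neighborhood. Cauchy's estimates prove the claim.

*Step 3: freezing finitely many signals.* Fix $k$ and keep only the snapshots in $S_k=\{i\le k\}\cup\{i>k_n\}$. Let $\Lambda_{\mathbf s}$ be the corresponding statistic (2), with $\mathbf s=(s_1,\dots,s_k)$ frozen.

Let $K_j(\mathbf s,\mathbf s')$ be the inner product of the two shifts (4) of index $j$, restricted to the observed entries with $i,i'\le k$. Matrices carry the trace inner product. Let $G_j$ be independent centered Gaussian fields with covariances $K_j$. We show that, in finite-dimensional distributions,
$$\Lambda_{\mathbf s}\to\exp\sum_{j\ge1}\Big(G_j(\mathbf s)-\tfrac12K_j(\mathbf s,\mathbf s)\Big).\tag{7}$$

Replace each $u_i$ by $tu_i$ and expand formally, without the cutoff, to get a series $\sum_jt^jI_j(\mathbf s)$. Take frozen values $\mathbf s^1,\dots,\mathbf s^m$, with repetitions allowed. The mixed moments of the $I_j(\mathbf s^h)$ are the coefficients of
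$$\mathrm E\exp\sum_{i\in S_k}\log F(t_1u_i^1,\dots,t_mu_i^m),\tag{8}$$
where the expectation is over $m$ replicas.

In every moment norm, $\gamma_{hh}=O(\rho_i/\sqrt N)$, and $\gamma_{hh'}=O(\rho_i/N)$ for $h\ne h'$. Consider a monomial of degree $d\ge2$ with $d'$ off-diagonal factors. By Step 2, its contribution summed over $i$ is $O(N^{1-(d+d')/2})$. It is negligible unless $d=2$ and $d'=0$.

The remaining monomials, including those of degree one, involve at most two replicas. They can therefore be read from (5). Coefficientwise, and up to $o(1)$ in every moment norm, the exponent in (8) equals
$$\sum_{h<h'}\big(t_ht_{h'}X_{hh'}-t_h^2t_{h'}^2Y_{hh'}\big),$$
where, with sums over $S_k$,
$$X_{hh'}=2N\sum_i\operatorname{Re}u_i^{h*}u_i^{h'},\qquad Y_{hh'}=\sum_i\rho_i^2\,(s_i^{h*}Qs_i^h)(s_i^{h'*}Qs_i^{h'}).$$

These variables have bounded moments of all orders. The matrices $\sqrt NA^{h*}A^{h'}$, $h<h'$, converge to independent standard complex Gaussian matrices. Lindeberg's theorem and the law of large numbers apply to the sums over $i>k_n$. Hence the pairs $(X_{hh'},Y_{hh'})$ converge jointly to independent limits
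$$X=2\operatorname{Re}\sum_{l,l'}\sqrt{q_lq_{l'}}\,H_{ll'}\big(B_{ll'}+\sqrt b\,H_{ll'}'\big),$$
$$Y=b(\operatorname{tr}Q)^2+\sum_{i\le k}\alpha_i^2\,(s_i^*Qs_i)(s_i'^*Qs_i').$$
Here $H,H'$ have i.i.d. $\mathcal{CN}(0,1)$ entries, and $B_{ll'}=\sum_{i\le k}\alpha_i\bar s_{li}s_{l'i}'$. Gaussian integration gives, for small $z$,
$$\begin{aligned}\log\mathrm Ee^{zX-z^2Y}&=\sum_{l,l'}\Big[\frac{z^2q_lq_{l'}|B_{ll'}|^2}{1-z^2bq_lq_{l'}}-\log(1-z^2bq_lq_{l'})\Big]-z^2Y\\&=\sum_{j\ge1}z^{2j}K_j(\mathbf s,\mathbf s').\end{aligned}$$

So all mixed moments of the $I_j(\mathbf s)$ converge to those of the Taylor coefficients of
$$\exp\sum_{j\ge1}\Big(t^{2j}G_j(\mathbf s)-\tfrac12t^{4j}K_j(\mathbf s,\mathbf s)\Big).\tag{9}$$
The coefficients of the formal logarithm of $\sum_jt^jI_j$ are polynomials in the $I_j$. Their joint moments thus converge to Gaussian moments, so they converge in law. The $I_j$ are in turn polynomials in these coefficients, and converge jointly in law as well.

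It remains to set $t=1$. Define $\mathcal G$ using only the indices in $S_k$. For large $M$, its probability tends to one. Inserting $1_{\mathcal G}$ in $\Lambda_{\mathbf s}$ changes it by $o(1)$ in $L^1$, and yields a convergent orthogonal series $\sum_j\tilde I_j$. By (6),
$$\sum_{j>j_0}\mathrm E\tilde I_j^2\le Ct^{-2j_0}.$$
Also, $\mathrm E(I_j-\tilde I_j)^2$ is the expectation of $1_{\mathcal G^c}1_{\mathcal G'^c}$ times a coefficient of the two-replica integrand in (8). That coefficient is bounded in $L^2$, so this expectation tends to zero. Finally, (9) is almost surely analytic beyond $|t|=1$, because $K_j$ decays geometrically. This proves (7).

*Step 4: integrating the frozen signals.* Let $\Lambda_n^{(k)}=\mathrm E_{\mathbf s}\Lambda_{\mathbf s}$. For random $\mathbf s$, the variables $\Lambda_{\mathbf s}\ge0$ have mean one and converge in law to a variable of mean one. They are therefore uniformly integrable. Hence $\Lambda_n^{(k)}$ is approximated in $L^1$, uniformly in $n$, by averages over finitely many independent draws of $\mathbf s$. The same holds for the limit.

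By (7), $\Lambda_n^{(k)}$ converges in law to $\Lambda_\infty^{(k)}$, the likelihood ratio of $\mathcal E(b,\alpha)$ with its matrices restricted to their $k\times k$ corners.

*Step 5: letting $k\to\infty$.* Fix $\eta>0$. Since $\sum_i\alpha_i^2<\infty$, the parameters of $\mathcal G$ can be fixed so that $\mathbb P(\mathcal G^c)\le\eta$ for large $n$. Insert this one event in $\Lambda_n$ and in every $\Lambda_n^{(k)}$. The cost is at most $\eta$ in $L^1$ for each.

The second truncated statistic is a conditional expectation of the first. Their squared $L^2$ distance is thus
$$\mathrm E\Big[1_{\mathcal G}1_{\mathcal G'}\Big(\prod_{i\le n}\Psi(u_i,u_i')-\prod_{i\in S_k}\Psi(u_i,u_i')\Big)\Big].$$
Both products are uniformly integrable on $\mathcal G\times\mathcal G'$, since the proof of (6) also applies with $\Psi(u_i,u_i')^t$ in place of $\Psi(tu_i,tu_i')^t$. By (5), the logarithm of their ratio is
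$$\sum_{k<i\le k_n}\Big(2N\operatorname{Re}u_i^*u_i'+O\big(\rho_i^2\|s_i\|^2\|s_i'\|^2\big)\Big).$$
The first part has second moment $O(\sum_{k<i\le k_n}\rho_i^2)$, and the second has first moment of the same order. Consequently
$$\lim_{k\to\infty}\limsup_n\,\mathrm E|\Lambda_n-\Lambda_n^{(k)}|=0 .$$
So $\Lambda_n$ converges in law to the limit $\Lambda_\infty$ of the positive martingale $\Lambda_\infty^{(k)}$.

The truncation also shows that $\Lambda_n$ is uniformly integrable. Thus $\mathrm E\Lambda_\infty=1$, and $\Lambda_\infty$ is the density of the alternative law of $\mathcal E(b,\alpha)$. That law is a mixture of Gaussian product measures, so its null sets are preserved by translations of finitely many coordinates. Hence $\{\Lambda_\infty>0\}$ is a tail event up to null sets, and has probability one. Proposition 1 and Le Cam's first lemma complete the proof. ∎

When $\alpha=0$, only the $Z_j$ are informative. With $\Phi$ the standard normal distribution function,
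$$e_n\to2\Phi(-v_b/2),\qquad v_b^2=\sum_{l,l'}\big[-\log(1-bq_lq_{l'})-bq_lq_{l'}\big].\tag{10}$$
This has the form found in [3], [4] for Gaussian noise of unknown level.

When $b=0$, only $M_1$ is informative. If $\sum_i\alpha_i=\infty$, its shift is almost surely not square summable, so a receiver knowing the signals would make no error in $\mathcal E(0,\alpha)$. Averaging over the signals nevertheless restores absolute continuity.

We can now characterize detectability without any condition on the profile.

*Theorem 2 (Detectability):* Let Assumptions 1 and 2 hold, and put $b_n(\eta)\triangleq n\,\mathrm E\min(\rho,\eta)^2$. Then:

1. $\liminf_ne_n>0$ if and only if $\bar b\triangleq\lim_{\eta\downarrow0}\limsup_nb_n(\eta)<1$.
2. $e_n\to0$ if and only if $\liminf_nb_n(\eta)\ge1$ for every $\eta>0$.

*Proof:* Item 2 follows by applying item 1 along subsequences.

Suppose that $\bar b<1$. Then $b_n(1)$ is bounded, and so is $n\mathbb P(\rho>1)$. Let $\varphi\in[0,1]$ be a fixed smooth function of $\log\rho$, equal to $1$ for $\rho\le1$ and to $0$ for $\rho\ge2$. Let $\nu'$ be the law proportional to $\varphi^2\nu$, and use primes for the resulting model.

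We have $\mathbb P_j\ge(\mathrm E\varphi^2)^n\,\mathbb P_j'$ for $j=0,1$, and the factor is bounded away from zero. It thus suffices to show that $\liminf e_n'>0$. The new score satisfies $\psi'^2\varphi^2\le2\psi^2+C$, so (3) holds for $\nu'$.

Every subsequence has a further one along which the profile converges to some $(b,\alpha)$. For each $\eta$, the sum $\sum_i\min(\rho_i,\eta)^2$ is asymptotically at least $b$. Its mean is at most $(1+o(1))b_n(\eta)$, and its variance is $O(\eta^2)$. Hence $b\le\bar b<1$ almost surely, and Theorem 1 applies.

Suppose now that $\bar b\ge1$. Along a subsequence, choose $\eta_n\to0$ with $\liminf b_n(\eta_n^2)\ge1$. We degrade the data, which can only increase $e_n$. Add to each snapshot an independent compound-Gaussian noise of texture $p\zeta/(\sqrt N\eta_n)$, where $\zeta\in[1,2]$ has a fixed density with finite Fisher information. The new ratios $\rho'=\rho/(1+\zeta\rho/\eta_n)$ satisfy
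$$\tfrac13\min(\rho,\eta_n)\le\rho'\le\min(\rho,\eta_n),\qquad\rho'\ge\frac{\min(\rho,\eta_n^2)}{1+2\eta_n}.$$
Thus $\liminf n\mathrm E\rho'^2\ge1$. Fix $b\in(0,1)$ and keep only the first $n'=\lfloor b/\mathrm E\rho'^2\rfloor$ snapshots. Then $n'\le n$ eventually, $n'\to\infty$, and the profile converges to $(b,0)$.

The score of the new log-texture is a conditional expectation of $\psi$ plus the score of $\log\zeta$. Therefore, by Assumption 2,
$$n'\mathrm E[(1+\psi'^2)\rho'^2]\le Cn'\mathrm E[(1+\psi^2)\min(\rho,\eta_n)^2]\le C'n'\mathrm E\rho'^2 ,$$
and (3) holds. By (10), $\limsup e_n\le2\Phi(-v_b/2)$ along the subsequence. Since $q_1=1$, we have $v_b\to\infty$ as $b\uparrow1$. ∎

Let now $\nu$ be fixed and let $n$ run through all integers. Call $(p_n)$ a *sharp threshold* if, at power $p=\lambda p_n$, we have $e_n\to0$ for every $\lambda>1$ and $\liminf e_n>0$ for every $\lambda<1$.

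Put $U(x)=\mathrm E\min(1/\tau,x)^2$. Recall that $1/\tau$ lies in the domain of attraction of the normal law exactly when $U$ is slowly varying [18, Ch. XVII].

*Corollary 1 (Existence of a phase transition):* Under Assumptions 1 and 2, with $\nu$ fixed, a sharp threshold exists if and only if $1/\tau$ lies in the domain of attraction of the normal law. In that case one may take
$$p_n=\sqrt N/x_n,\qquad\text{where } nU(x_n)=x_n^2,$$
and (10) holds with $b=\lambda^2$ for $\lambda<1$.

*Proof:* For any $(p_n)$, put $x_n=\sqrt N/p_n$ and $f_n(\eta)=nU(\eta x_n)/x_n^2$. At power $\lambda p_n$ we have $b_n(\eta)=\lambda^2f_n(\eta/\lambda)$. By Theorem 2, sharpness is equivalent to
$$\liminf_nf_n(\eta)\ge1\ \text{ for all }\eta>0,\qquad\lim_{\eta\downarrow0}\limsup_nf_n(\eta)\le1.\tag{11}$$

If $U$ is slowly varying and $nU(x_n)=x_n^2$, then $f_n(\eta)\to1$ for all $\eta$, so (11) holds. Also $n\mathbb P(\rho>\eta)\to0$, and the profile converges to $(\lambda^2,0)$.

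Conversely, assume (11). Fix $\varepsilon\in(0,1)$ and $\eta$ with $\limsup f_n(\eta)\le1+\varepsilon$. The function $U(x)/x^2$ is positive and non-increasing, so $x_n\to\infty$. The same monotonicity shows that $x_{n+1}\ge10x_n$ would imply
$$f_{n+1}(\eta/10)\le\frac{n+1}{100\,n}f_n(\eta),$$
which contradicts (11) for large $n$.

For large $x$, the first $n$ with $\eta x_n\ge2x$ therefore satisfies $\eta x_n\le20x$. Hence
$$\frac{U(2x)}{U(x)}\le\frac{f_n(\eta)}{f_n(\eta/20)}\le1+\varepsilon+o(1).$$
As $\varepsilon$ is arbitrary and $U$ is non-decreasing, $U$ is slowly varying. ∎

### III-B. Application to array processing

We now take $N/n\to c\in(0,\infty)$ and one Gaussian source. In K-distributed noise, $\nu$ is the unit-mean Gamma law of shape $\kappa$. Then $\nu((0,t])\sim\omega t^\kappa$ as $t\downarrow0$, with $\omega=\kappa^\kappa/\Gamma(\kappa+1)$.

By Corollary 1, the detection threshold is $\sqrt{c(\kappa-1)(\kappa-2)}/\kappa$ for $\kappa>2$, and $\sqrt{c/(2\log n)}$ for $\kappa=2$. For $\kappa<2$ there is no sharp threshold. At power
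$$p=\lambda\sqrt N(\omega n)^{-1/\kappa},\tag{12}$$
the profile converges to $b=0$ and $\alpha_i=\lambda\Gamma_i^{-1/\kappa}$, where the $\Gamma_i$ are the points of a unit Poisson process on $(0,\infty)$. By Theorems 1 and 2, $e_n$ has a limit in $(0,1)$ for each fixed $\lambda>0$. It tends to $1$ if $\lambda\to0$ and to $0$ if $\lambda\to\infty$.

The order (12) is reached by a simple test, even when the noise has an arbitrary unknown covariance.

*Proposition 2 (Unknown noise covariance):* Consider K-distributed noise with $\kappa<2$ and $c<1$. Replace $w_i$ by $\Sigma^{1/2}w_i$ with any $\Sigma\succ0$, and let $p\,a_1^*\Sigma^{-1}a_1$ equal the right side of (12). Let $\Omega$ be the inverse sample covariance matrix of the first $\lfloor(n+N)/2\rfloor$ snapshots. Among the others, let $y,y'$ be the two with the smallest $y_i^*\Omega y_i$, and put
$$T=\frac{N|y^*\Omega y'|^2}{(y^*\Omega y)(y'^*\Omega y')}.$$
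For each $\varepsilon>0$ there are $t$ and $\lambda_0$, independent of $\Sigma$, such that the test $\{T>t\}$ has asymptotic total error at most $\varepsilon$ for every fixed $\lambda\ge\lambda_0$.

*Proof:* The statistic is invariant under invertible linear maps, so take $\Sigma=I_N$. For small $\delta>0$, the first group contains more than $(1+\delta)N$ snapshots with $\tau_i>\delta$, with high probability. Their signal matrix has norm $o_{\mathbb P}(\sqrt n)$, since $p\to0$. The usual bound on the smallest singular value of a Gaussian matrix then gives $\|\Omega\|\le C$ with high probability. By Jensen's inequality and the law of large numbers, $N^{-1}\operatorname{tr}\Omega$ and $a_1^*\Omega a_1$ exceed $1/2$ with high probability.

The second group is independent of $\Omega$, and $\max_ip|s_{1i}|^2/\tau_i=O_{\mathbb P}(\sqrt N)$. Hence $y_i^*\Omega y_i=\tau_i\operatorname{tr}\Omega\,(1+o_{\mathbb P}(1))$ uniformly. The smallest textures have distinct rescaled limits, so $y,y'$ are the two quietest snapshots with high probability. Therefore
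$$\sqrt T=\frac N{\operatorname{tr}\Omega}\,\Big|\sqrt{\rho\rho'}\,\bar ss'\,a_1^*\Omega a_1+N^{-1/2}w^*\Omega w'\Big|+o_{\mathbb P}(1).$$
The second term has conditional variance at most $C^2$. The first is absent under the null. Under the alternative it is of order $\lambda$, because $\rho/\lambda$ and $\rho'/\lambda$ have positive limits in law. ∎

Finally, consider a uniform linear array, with $[a(\theta)]_k=N^{-1/2}e^{2\pi\imath(k-1)\theta}$ and $\theta\in\mathbb R/\mathbb Z$. An estimate *localizes* the source if $|\hat\theta-\theta|\le(\log N)/N$. Put $r_i=p/\tau_i$ and
$$\mathcal I_n\triangleq\sum_{i=1}^n\big[r_iE_i-\log(1+r_i)\big],$$
where the $E_i$ are independent standard exponential variables.

*Theorem 3 (Localization):* Consider one Gaussian source, $N/n\to c\in(0,\infty)$ and any texture law. Assume that $D_n\triangleq\sum_ir_i^2/(1+r_i)=O_{\mathbb P}(\log N)$, and fix $\eta>0$.

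1. For uniformly distributed $\theta$, every estimator localizes with probability at most $\mathbb P(\mathcal I_n>(1-\eta)\log N)+o(1)$.
2. Let $\hat\tau_i=\|y_i\|^2/N$, and let $\hat\theta$ maximize
$$\vartheta\mapsto\sum_{i=1}^n\frac{p\,|a(\vartheta)^*y_i|^2}{\hat\tau_i(\hat\tau_i+p)}\tag{13}$$
over a regular grid of $\lceil N\log N\rceil$ points. Uniformly in $\theta$, it localizes with probability at least $\mathbb P(\mathcal I_n>(1+\eta)\log N)-o(1)$.

*Proof:* Condition on the textures, and put $\beta_i=r_i/(1+r_i)$ and $\xi_i(\vartheta)=a(\vartheta)^*y_i/\sqrt{\tau_i}$. The log-likelihood ratio against pure noise is
$$\ell(\vartheta)=\sum_i\big[\beta_i|\xi_i(\vartheta)|^2-\log(1+r_i)\big].$$
At the true angle, it has the law of $\mathcal I_n$. As in [19], a change of measure on $\{\ell(\theta)\le(1-\eta)\log N\}$ bounds the average success probability on this event by $2N^{-\eta}\log N$. This proves item 1.

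For item 2 we may assume $D_n\le C\log N$, so that $r_i\le D_n+1$. With $\gamma=|a(\vartheta)^*a(\theta)|^2$, we have $\xi_i(\vartheta)\sim\mathcal{CN}(0,1+\gamma r_i)$. At the grid point nearest to $\theta$, $\gamma\to1$, and $\ell$ has the law of $\mathcal I_n-o_{\mathbb P}(\log N)$.

At a non-localizing point, $\gamma\le(2\log N)^{-2}$. For fixed $t\in(0,1)$, comparison with the case $\gamma=0$ gives
$$\mathrm Ee^{t\ell(\vartheta)}=\prod_i\frac{(1+r_i)^{-t}}{1-t\beta_i(1+\gamma r_i)}\le\exp\frac{2\gamma D_n}{1-t}\to1 .$$
Take $t$ close to $1$. By a union bound, $\ell\le(1+\eta/2)\log N$ at all such grid points, with high probability.

With the true textures, (13) equals $\ell$ up to a constant. Using $\hat\tau_i$ changes it, with high probability, by at most
$$3\sum_i\beta_i\,|\hat\tau_i/\tau_i-1|\,|\xi_i(\vartheta)|^2 .$$
These terms are independent. Outside an event of vanishing probability, they are all below $N^{-1/4}$ on the whole grid. Their total mean is at most
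$$CN^{-1/2}\sum_ir_i\le CN^{-1/2}\big(D_n+\sqrt{nD_n}\big)=O(\sqrt{\log N}).$$
Chernoff's bound for the truncated terms makes the change $o_{\mathbb P}(\log N)$ uniformly on the grid. ∎

For Gamma textures with $\kappa>1$ and $\mathrm E\mathcal I_n$ of order $\log N$, we have $\mathrm ED_n\le2\mathrm E\mathcal I_n$, and $\mathcal I_n/\mathrm E\mathcal I_n\to1$ by the weak law of large numbers. Localization then has a sharp threshold at
$$n\,\mathrm E\big[p/\tau-\log(1+p/\tau)\big]=\log N.$$
For $\kappa<1$ and $p=\lambda(\omega n)^{-1/\kappa}\log N$, the logarithmic terms are negligible. The optimal success probability then tends to $\mathbb P(\lambda\sum_i\Gamma_i^{-1/\kappa}E_i>1)$. Table I collects the critical powers.

| Shape | Detection, unknown steering vector | Localization, uniform linear array |
|---|---|---|
| $\kappa>2$ | sharp, at $\sqrt{c/\mathrm E\tau^{-2}}$ | sharp, at $\sqrt{2\log N/(n\,\mathrm E\tau^{-2})}$ |
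| $1<\kappa<2$ | gradual, at scale $\sqrt N(\omega n)^{-1/\kappa}$ | sharp, at $\Big(\dfrac{\sin(\pi(\kappa-1))\log N}{\pi\omega n}\Big)^{1/\kappa}$ |
| $\kappa<1$ | gradual, at scale $\sqrt N(\omega n)^{-1/\kappa}$ | gradual, at scale $(\omega n)^{-1/\kappa}\log N$ |

**Table I.** Critical source powers in K-distributed noise.

For the shape $\kappa=0.8$ simulated in [7], these scales are $N^{-3/4}$ and $N^{-5/4}\log N$. The guarantees of robust G-MUSIC instead require a power bounded away from zero. The gain comes from the quietest snapshots, whose weight is bounded in Maronna's estimator. A fixed thermal noise floor would remove the regimes with $\mathrm E\tau^{-2}=\infty$. The cost of computing $\Lambda_n$, and the exact error under an unknown noise covariance, are not addressed here.
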